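\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym,graphicx}
\usepackage[margin=1in]{geometry}

\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qed}{\hfill$\Box$}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Number of Control Nodes in Boolean Networks\\ with Biased Functions and Bounded Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the bias of the update functions limits the control of a Boolean network (BN) with $n$ nodes whose indegrees and outdegrees are at most $k$. Sun, Ching and Akutsu showed that $k$-regular AND networks need at least $\frac{k-1}{2k-1}n$ control nodes. We show that a bound of this kind follows from bias alone. If every function takes its rarer value on at most a $2^{-s}$ fraction of its inputs ($s\geq1$), then at least $\frac{\lambda}{k+\lambda}n$ control nodes are needed, where $\lambda=(\sqrt{s}-1)^2$. Moreover, at most $2^{(k+6\sqrt{s})n/(k+s)}$ states of such a BN have a predecessor. Both bounds are optimal to first order as $s\to\infty$: for each integer $s\in[1,k]$ we give a function for which the best case fraction of control nodes, over all $k$-regular wirings, is exactly $\frac{s-1}{k+s-1}$. The lower bound is also attained by typical functions. If $s\to\infty$ and $s\leq k-\sqrt{k}$, then for a random function of density $2^{-s}$, used at every node, the best case fraction is $(1+o(1))\frac{s}{k+s}$ with probability tending to one.

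{\bf Keywords:} Boolean networks, minimum control node set, biased Boolean functions, entropy.
\end{abstract}

\section{Introduction}
Boolean networks (BNs) are a standard model of gene regulation \cite{kauffman69}. Since each gene that has to be manipulated adds to the cost of an experiment, a basic question is how many nodes must receive external signals before the network can be steered between arbitrary states. Controllability in this sense has an algebraic characterization \cite{cheng09}, but finding a smallest set of control nodes is NP-hard already for conjunctive BNs \cite{weiss18}. It is therefore useful to have bounds that can be read off from simple parameters of the network.

Sun, Ching and Akutsu \cite{sun25} obtained such bounds for BNs with $n$ nodes in which all indegrees and outdegrees equal $k$. They proved that AND networks need at least $\frac{k-1}{2k-1}n$ control nodes and gave an almost matching construction. In contrast, they found nested canalyzing networks with $\frac nk$ control nodes and, for odd $k$, XOR networks with $k+1$ control nodes. Subsequently, Fok et al.\ \cite{fok25} improved the XOR constructions and treated threshold functions. Fok, Wong and Ching \cite{fok26} then reduced the best case problem to the surjectivity of vector-valued Boolean functions, and deduced a lower bound linear in $n$ for majority networks.

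However, these lower bounds are stated for particular functions, and the argument for AND relies on the fact that the output $1$ determines every input. They do not say which property of AND makes it expensive, or what happens between AND and XOR. In this paper we answer both questions in terms of the \emph{bias}, a classical parameter of random BNs \cite{kauffman93}. We say that a function has bias exponent $s$ if it takes its rarer value on a $2^{-s}$ fraction of its inputs, so that $s=1$ for XOR and $s=k$ for AND. Our main results are as follows.
\begin{itemize}
\item[(i)] If all degrees are at most $k$ and all bias exponents are at least $s$, then a fraction $\frac{s-O(\sqrt s)}{k+s}$ of the nodes must be controlled. The functions may differ from node to node, and the control time is unrestricted.
\item[(ii)] No bound in terms of $k$ and an integer $s\leq k$ can exceed $\frac{s-1}{k+s-1}$.
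\item[(iii)] When $s\to\infty$ and $s\leq k-\sqrt k$, almost every function of density $2^{-s}$ attains the bound in (i) to first order, if it is used at every node and the wiring is chosen well.
\end{itemize}
Thus the AND bound of \cite{sun25} is the endpoint $s=k$ of a general law. Table \ref{table} gives the precise bounds. As in \cite{sun25}, a \emph{general lower bound} holds for all BNs of a given type, and a \emph{best case upper bound} is achieved by some BN of that type.

\begin{table}[t]
\centering
\caption{Bounds on the fraction of control nodes, where $\lambda(s)=(\sqrt s-1)^2$. The upper bounds are approached by $k$-regular BNs as $n\to\infty$. The last row holds with probability tending to one as $k\to\infty$, for any fixed $s_0>1$.}
\label{table}
\medskip
\renewcommand{\arraystretch}{1.5}
\resizebox{\linewidth}{!}{
\begin{tabular}{|l|l|c|l|}
\hline
 & Functions & Fraction & Characteristic\\ \hline
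Theorem \ref{thm:main} & any, with bias exponent at least $s$ & $\frac{\lambda(s)}{k+\lambda(s)}$ & General lower bound\\ \hline
Theorem \ref{thm:affine} & AND-XOR of rank $s$ & $\frac{s-1}{k+s-1}$ & General lower bound (tight)\\ \hline
Proposition \ref{prop:literal} & any one function & $\frac{k-1}{2k-1}$ & Best case upper bound\\ \hline
Proposition \ref{prop:nc} & nested canalyzing, first layer of size $r$ & $\frac{r}{k+r}$ & Best case upper bound\\ \hline
Proposition \ref{prop:threshold} & threshold $\theta\geq\frac{k+1}{2}$ & $\frac{\theta-1}{k+\theta-2}$ & Best case upper bound\\ \hline
Theorem \ref{thm:random} & random, density $2^{-s}$, $s_0\leq s\leq k-\sqrt k$ & $\frac{\lceil s\rceil+1}{k+\lceil s\rceil}$ & Best case upper bound\\ \hline
\end{tabular}}
\end{table}

The proof of (i) uses entropy. Entropy was applied to observation nodes in \cite{sun24}, where the state can be taken to be uniformly distributed. For control this is not possible, since a controller may keep the BN in very atypical states. The usual tools for functions with boundedly shared inputs are Shearer's lemma \cite{chung86}, Finner's inequality \cite{finner92} and the read-$k$ tail bound \cite{gavinsky15}. Applied directly, they lose a constant factor (Remark \ref{rem:shearer}). We recover this factor by using the fact that the target values of different nodes can be chosen independently. The same method bounds the number of states that have a predecessor (Theorem \ref{thm:image}). For AND functions, that bound is the regular bipartite case of a theorem of Ilinca and Kahn \cite{ilinca13} on maximal independent sets.

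\section{Problem Definition}
We use the model of \cite{sun25}. A BN has nodes $V=\{x_1,\ldots,x_n\}$ and an update map $F=(f_1,\ldots,f_n):\{0,1\}^n\to\{0,1\}^n$. We identify $x_i$ with its index $i$. The function $f_i$ depends only on the set $\Gamma^-(i)$ of incoming nodes, and $\Gamma^+(j)=\{i\mid j\in\Gamma^-(i)\}$. The sizes of these sets are the indegree and the outdegree. Self-loops are allowed. Given $U\subseteq V$, the controlled dynamics is
\begin{eqnarray*}
x_i(t+1)&=&f_i(\xvec(t)),\qquad i\notin U,\\
x_i(t+1)&=&u_i(t)\oplus f_i(\xvec(t)),\qquad i\in U,
\end{eqnarray*}
with freely chosen signals $u_i(t)\in\{0,1\}$. Hence a node of $U$ can be given any value at each time $t\geq1$. We call $U$ a \emph{control node set} if every initial state can be driven to every target state in finitely many steps.

Logarithms written $\log$ are to base $2$, $H$ is Shannon entropy, and $h$ is the binary entropy function. The \emph{density} of a Boolean function is the fraction of inputs on which it equals $1$. If $f$ has density $p$, its \emph{bias exponent} is
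\[
s(f)=-\log\min(p,1-p).
\]
For $s\geq1$ we write $\lambda(s)=(\sqrt s-1)^2$.

Let $k\geq2$, and let $f:\{0,1\}^k\to\{0,1\}$ depend on all of its variables. A \emph{$k$-$k$-$f$-BN} is a BN in which each node applies $f$ to an ordered list of $k$ distinct nodes and each node occurs in exactly $k$ lists. We consider the following problem.

\bigskip
\noindent{\bf Problem: Best case fraction}\\
Determine $c(f)$, the infimum of $|U|/n$ over all $k$-$k$-$f$-BNs, with any number $n$ of nodes, and all their control node sets $U$.
\bigskip

The next two lemmas reduce the problem to a single time step. The first is Theorem 4.3 of \cite{fok26}, and the second is a variant of Theorems 4.2 and 4.6 of that paper. We include proofs for completeness.

\begin{lemma}\label{lem:onto}
If $U$ is a control node set, then the map $(f_i)_{i\notin U}:\{0,1\}^n\to\{0,1\}^{n-|U|}$ is surjective.
\end{lemma}
(Proof) Drive the BN to a given target from a different state. The last state before the target is a preimage of the part of the target outside $U$. \qed

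\bigskip

An \emph{$(a,b)$-block} for $f$ is a surjective map $\Phi:\{0,1\}^a\to\{0,1\}^b$, $b\geq1$, in which each coordinate applies $f$ to $k$ distinct variables and each variable is used by at most $k$ coordinates.

\begin{lemma}\label{lem:stack}
If $f$ has an $(a,b)$-block, then for each $n\geq a$ there is a $k$-$k$-$f$-BN with $n$ nodes and a control node set of size at most $(1-\frac ba)n+2b$. In particular, $c(f)\leq1-\frac ba$.
\end{lemma}
(Proof) Let $L=\lfloor n/a\rfloor-1$, and form disjoint layers $0,1,\ldots,L$ of $a$ nodes each. For $l\geq1$, the first $b$ nodes of layer $l$ apply $\Phi$ to layer $l-1$. Let $U$ consist of all other nodes. Then $|U|=n-Lb\leq(1-\frac ba)n+2b$, and $|U|\geq a\geq k$.

We first complete the wiring. Each node lacks between $0$ and $k$ outgoing edges, and $k|U|$ edges are missing in total. Write a list in which each node occurs, consecutively, once for each edge that it lacks. Deal this list cyclically to the nodes of $U$. Each node of $U$ receives $k$ incoming nodes, which are distinct because $|U|\geq k$. This gives a $k$-$k$-$f$-BN.

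Given a target, let $T=L+1$ and define $\yvec^l(t)\in\{0,1\}^a$ for $0\leq l<t\leq T$, backwards in time. Let $\yvec^l(T)$ be the target on layer $l$. For $t<T$, let $\yvec^l(t)$ be a preimage under $\Phi$ of the first $b$ entries of $\yvec^{l+1}(t+1)$. At each time $t>l$, give the control nodes of layer $l$ their values in $\yvec^l(t)$. By induction on $l$, layer $l$ is in state $\yvec^l(t)$ for $l<t\leq T$, whatever the initial state. The nodes outside the layers belong to $U$ and are set directly at time $T$. \qed

\section{Boolean networks consisting of biased functions}
In this section we assume nothing about the functions except their bias. We will apply the following lemma to a random predecessor of the target state.

Let $X=(X_1,\ldots,X_n)$ be any random vector in $\{0,1\}^n$, and let $D=n-H(X)$. Write $X_{<j}=(X_1,\ldots,X_{j-1})$ and $\pi_j(b\mid y)=\Pr(X_j=b\mid X_{<j}=y)$, with the value $\frac12$ when $\Pr(X_{<j}=y)=0$. Define the random variables
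\[
\ell_j=\log\bigl(2\pi_j(X_j\mid X_{<j})\bigr),\qquad
\delta_j=\E[\ell_j\mid X_{<j}]=1-h\bigl(\pi_j(1\mid X_{<j})\bigr).
\]
This is the chain rule decomposition that underlies Shearer's lemma; see \cite{lehec13} for a continuous counterpart. What matters here is that we keep the terms as random variables.

\begin{lemma}\label{lem:entropy}
The following statements hold.
\begin{itemize}
\item[(a)] $0\leq\delta_j\leq1$ and $\sum_j\E\ell_j=\sum_j\E\delta_j=D$.
\item[(b)] The variables $\ell_j-\delta_j$ are pairwise orthogonal, $\E(\ell_j-\delta_j)^2\leq3\E\delta_j$, and $\E\ell_j^2\leq4\E\delta_j$.
\item[(c)] If $g:\{0,1\}^n\to\{0,1\}$ has density $p$ and depends only on the coordinates in $S$, then
\[
\E\bigl[g(X)\,2^{-\sum_{j\in S}\ell_j}\bigr]\leq p.
\]
\end{itemize}
\end{lemma}
(Proof) Part (a) is the chain rule for entropy.

For (b), the variables $\ell_j-\delta_j$ are martingale differences, and so are orthogonal. Fix $X_{<j}$ and let $\pi=\pi_j(1\mid X_{<j})$. If $\pi\in\{0,1\}$, then $\ell_j=\delta_j$. Otherwise write $\pi=\frac12(1+\tanh v)$. The conditional variance of $\ell_j$ is
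\[
\pi(1-\pi)\Bigl(\log\frac{\pi}{1-\pi}\Bigr)^2=\frac{v^2}{(\ln2)^2\cosh^2v}\leq\frac{\tanh^2v}{(\ln2)^2}.
\]
Pinsker's inequality gives $\delta_j\geq\tanh^2v/(2\ln2)$, so this variance is at most $\frac{2}{\ln2}\delta_j\leq3\delta_j$. Adding $\delta_j^2\leq\delta_j$ gives the bound on $\E\ell_j^2$.

For (c), we have $\Pr(X=y)=\prod_j\pi_j(y_j\mid y_{<j})$. Hence the left side is
\[
\sum_{y:\,\Pr(X=y)>0}g(y)\,2^{-|S|}\prod_{j\notin S}\pi_j(y_j\mid y_{<j}).
\]
Extending the sum to all $y$ can only increase it. The full sum is $\E g(X')$, where $X'$ is generated one coordinate at a time, using a fresh fair coin for $j\in S$ and the rule $\pi_j$ for $j\notin S$. The coordinates of $X'$ in $S$ are independent fair bits, so $\E g(X')=p$. \qed

\bigskip

For the rest of this section, let $g_i$ be the indicator that $f_i$ takes its rarer value (either value in case of a tie), and let
\[
Z_i=g_i(X),\qquad G_i=\sum_{j\in\Gamma^-(i)}\ell_j .
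\]
By Lemma \ref{lem:entropy}(c),
\begin{equation}\label{eq:key}
\E\bigl[Z_i\,2^{-G_i}\bigr]\leq2^{-s(f_i)}.
\end{equation}
Informally, the incoming nodes of $i$ must lose about $s(f_i)$ bits whenever $Z_i=1$. The next proof shows that, on average, almost as much is lost when $Z_i=0$. The reason is that a single variable $\ell_j$ cannot be strongly correlated with many independent targets.

\begin{theorem}\label{thm:main}
Suppose that every outdegree is at most $k$. Let $U$ be a control node set, and let $\eta$ be the number of edges entering $V\setminus U$. Then
\begin{equation}\label{eq:main}
\sum_{i\notin U}\bigl(s(f_i)-1\bigr)\leq k|U|+2\sqrt{\eta\,|U|}.
\end{equation}
If, in addition, every indegree is at most $k$ and $s(f_i)\geq s\geq1$ for all $i\notin U$, then
\[
|U|\geq\frac{\lambda(s)}{k+\lambda(s)}\,n .
\]
\end{theorem}
(Proof) Let $m=n-|U|$. We may assume $m>0$. By Lemma \ref{lem:onto}, we can choose one preimage under $(f_i)_{i\notin U}$ for each of the $2^m$ vectors. Let $X$ be uniform on the chosen preimages. Then $H(X)=m$, so $D=|U|$, and the variables $Z_i$, $i\notin U$, are independent fair bits.

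For $i\notin U$, Eq.~(\ref{eq:key}) gives $\E[2^{-G_i}\mid Z_i=1]\leq2^{1-s(f_i)}$. By Jensen's inequality,
\[
\E[2Z_iG_i]=\E[G_i\mid Z_i=1]\geq s(f_i)-1 .
\]
For each node $j$, let
\[
k_j=|\Gamma^+(j)\setminus U|,\qquad R_j=\sum_{i\in\Gamma^+(j)\setminus U}(2Z_i-1).
\]
Then $k_j\leq k$ and $\sum_jk_j=\eta$, and independence gives $\E R_j^2=k_j$. We sum over $i$, exchange the order of summation, and use $\E\ell_j\geq0$, the Cauchy--Schwarz inequality and Lemma \ref{lem:entropy}(a,b):
\begin{eqnarray*}
\sum_{i\notin U}\bigl(s(f_i)-1\bigr)&\leq&\sum_jk_j\,\E\ell_j+\sum_j\E[R_j\ell_j]\\
&\leq&kD+\Bigl(\sum_j\E R_j^2\Bigr)^{1/2}\Bigl(\sum_j\E\ell_j^2\Bigr)^{1/2}\\
&\leq&kD+2\sqrt{\eta D}.
\end{eqnarray*}
This is Eq.~(\ref{eq:main}).

Under the additional assumptions, $\eta\leq km$. Let $\tau=k|U|/m$. Dividing Eq.~(\ref{eq:main}) by $m$ gives $s-1\leq\tau+2\sqrt\tau$, that is, $s\leq(\sqrt\tau+1)^2$. Therefore $\tau\geq\lambda(s)$, which means $k|U|\geq\lambda(s)(n-|U|)$. \qed

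\begin{remark}\label{rem:shearer}
Let $s=\sigma k$ with $\sigma>0$ fixed and $k,m\to\infty$. One could instead apply the read-$k$ tail bound \cite{gavinsky15} to the event that at least $qm$ uncontrolled functions take their rarer value, where $\frac12\leq q\leq1$. By Lemma \ref{lem:onto}, this event contains at least $2^{(h(q)-o(1))m}$ states. This gives $n/m\geq h(q)+q\sigma-o(1)$, and the best $q$ yields $\log(1+2^\sigma)$. Theorem \ref{thm:main} gives $n/m\geq1+\sigma-o(1)$. At $\sigma=1$, the resulting fractions of control nodes are $1-1/\log3\approx0.369$ and $\frac12$.
\end{remark}

Theorem \ref{thm:main} leaves open the possibility that far fewer control nodes suffice to reach most states. The next theorem rules this out when $s$ is large.

\begin{theorem}\label{thm:image}
Suppose that every outdegree is at most $k$ and $s(f_i)\geq s\geq1$ for all $i$. Then
\[
\log\bigl|F(\{0,1\}^n)\bigr|\leq\frac{k+6\sqrt s}{k+s}\,n .
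\]
Consequently, if $|U|\leq\bigl(\frac{s-6\sqrt s}{k+s}-\varepsilon\bigr)n$, then at most a $2^{-\varepsilon n}$ fraction of all states can occur at a time $t\geq1$, over all initial states and all control signals.
\end{theorem}
(Proof) Choose one preimage of each point in the image of $F$, and let $X$ be uniform on these preimages. Then $Z=(Z_1,\ldots,Z_n)$ and $X$ determine each other, so
\[
H(Z)=H(X)=\log\bigl|F(\{0,1\}^n)\bigr|=n-D .
\]
The $Z_i$ need not be independent, so we replace the weights $2Z_i$ of the previous proof by adaptive ones. Let
\[
q_i=\Pr(Z_i=1\mid Z_{<i}),\qquad w_i=Z_i\,\frac{h(q_i)}{q_i},
\]
with $w_i=0$ if $q_i=0$. Then $\E[w_i\mid Z_{<i}]=h(q_i)$. The chain rule and the bound $h(q)\leq q\log(e/q)\leq2\sqrt q$ give
\[
\sum_i\E w_i=n-D,\qquad \E w_i^2\leq4 .
\]

First we bound $\sum_i\E[w_iG_i]$ from below. Every real $v$ satisfies $v\leq1.1\cdot2^{v/2}$, since the maximum of $v2^{-v/2}$ is $2/(e\ln2)$. As $w_i=w_iZ_i$, the Cauchy--Schwarz inequality and Eq.~(\ref{eq:key}) give
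\[
\E[w_i(s-G_i)]\leq1.1\,(\E w_i^2)^{1/2}\bigl(\E[Z_i2^{s-G_i}]\bigr)^{1/2}\leq2.2 .
\]
Hence
\begin{equation}\label{eq:low}
\sum_i\E[w_iG_i]\geq s(n-D)-2.2\,n .
\end{equation}

For an upper bound, write $G_i=M_i+\sum_{j\in\Gamma^-(i)}\delta_j$, where $M_i=\sum_{j\in\Gamma^-(i)}(\ell_j-\delta_j)$. By Lemma \ref{lem:entropy}(a,b) and the outdegree constraint, $\sum_i\E M_i^2\leq3kD$. Therefore
\begin{equation}\label{eq:mart}
\sum_i\E[w_iM_i]\leq\sqrt{4n\cdot3kD}.
\end{equation}
Next, let $R_j=\sum_{i\in\Gamma^+(j)}(w_i-h(q_i))$. Its terms are martingale differences with respect to $Z_1,\ldots,Z_n$, so $\E R_j^2\leq4k$. Since $h(q_i)\leq1$ and $0\leq\delta_j\leq1$,
\begin{equation}\label{eq:drift}
\sum_j\E\Bigl[\delta_j\sum_{i\in\Gamma^+(j)}w_i\Bigr]\leq kD+\sum_j\E[\delta_jR_j]\leq kD+\sqrt{D\cdot4kn}.
\end{equation}
Combining Eqs.~(\ref{eq:low})--(\ref{eq:drift}) and using $2+\sqrt{12}<5.5$, we obtain
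\[
(k+s)D\geq sn-2.2\,n-5.5\sqrt{knD}.
\]
We claim that $(k+s)D\geq(s-6\sqrt s)n$. This is clear if $s\leq36$ or $kD\geq sn$. Otherwise $\sqrt{knD}\leq n\sqrt s$ and $2.2\leq0.5\sqrt s$, and the claim follows from the last display. The claim is equivalent to the first statement of the theorem.

Finally, a state at a time $t\geq1$ differs from a point of the image only on $U$. There are at most $2^{|U|+n-D}\leq2^{(1-\varepsilon)n}$ such states. \qed

\begin{remark}
For a $k$-regular AND network without negations, the points of the image correspond bijectively to the maximal independent sets of the $k$-regular bipartite graph that joins inputs to outputs. In this case Theorem \ref{thm:image} gives the bound $2^{(1/2+o(1))n}$ as $k\to\infty$, which is due to Ilinca and Kahn \cite[Theorem 1.2]{ilinca13}.
\end{remark}

\section{Boolean networks consisting of AND-XOR functions}
We call $f$ an \emph{AND-XOR function of rank $s$} if $f^{-1}(1)$ is an affine subspace of codimension $s\geq1$ over $\mathbb{F}_2$. Equivalently, $f$ is the AND of $s$ linearly independent XOR functions, each possibly negated. Then $s(f)=s$. An example is
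\[
g_{k,s}=x_1\land\cdots\land x_{s-1}\land(x_s\oplus x_{s+1}\oplus\cdots\oplus x_k),
\]
which is XOR for $s=1$ and AND for $s=k$. For this class the optimal bound can be found exactly.

\begin{theorem}\label{thm:affine}
Let $k\geq2$ and $1\leq s\leq k$ be integers. If every outdegree is at most $k$ and every $f_i$ is an AND-XOR function of rank $s$, then every control node set has size at least $\frac{s-1}{k+s-1}n$. Moreover,
\[
c(g_{k,s})=\frac{s-1}{k+s-1}.
\]
\end{theorem}
(Proof) Let $U$ be a control node set and $m=n-|U|$. By Lemma \ref{lem:onto}, some state $\xvec^*$ has $f_i(\xvec^*)=1$ for all $i\notin U$. For these $i$, the set $L_i=f_i^{-1}(1)+\xvec^*$ is a linear subspace of $\mathbb{F}_2^n$. Its orthogonal complement $L_i^\perp$ has dimension $s$ and consists of vectors supported on $\Gamma^-(i)$.

By Lemma \ref{lem:onto} again, for each $i\notin U$ there is a vector $v_i$ that lies outside $L_i$ and inside all the other subspaces $L_{i'}$. These vectors are linearly independent, so the space $W$ orthogonal to all of them has dimension $|U|$. The space
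\[
W_i=\{y\in L_i^\perp\mid y\cdot v_i=0\}
\]
has dimension $s-1$ and is contained in $W$.

Call $j$ a \emph{pivot} of a subspace if it is the first nonzero position of some vector in that subspace. By Gaussian elimination, the number of pivots equals the dimension. Each of the $s-1$ pivots of $W_i$ is a pivot of $W$ and belongs to $\Gamma^-(i)$. Each of the $|U|$ pivots of $W$ belongs to at most $k$ sets $\Gamma^-(i)$. Hence $(s-1)m\leq k|U|$, which is the lower bound.

For the construction, let $b$ be a multiple of $k$, and split $b$ coordinates into groups of size $k$. Each group has $s-1$ variables of its own, which all its coordinates use as the first $s-1$ arguments of $g_{k,s}$. There are further variables $y_1,\ldots,y_{b+k-s}$, and coordinate $i$ uses $y_i,\ldots,y_{i+k-s}$ as its remaining arguments. No variable is used more than $k$ times. When the group variables equal $1$, coordinate $i$ is $y_i\oplus\cdots\oplus y_{i+k-s}$, and this triangular linear map is surjective. We thus have an $(a,b)$-block with $a=b+k-s+b(s-1)/k$. Apply Lemma \ref{lem:stack} and let $b\to\infty$. \qed

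\begin{remark}
The case $s=k$ contains the lower bound in Theorem 6 of \cite{sun25}. For every integer $s\in[1,k]$, Theorem \ref{thm:affine} shows that $\lambda(s)$ in Theorem \ref{thm:main} cannot be replaced by a number larger than $s-1$. By Lemma \ref{lem:onto}, the same BNs have images of size at least $2^{(\frac{k}{k+s-1}-o(1))n}$ as $n\to\infty$, so the exponent in Theorem \ref{thm:image} is also optimal to first order.
\end{remark}

\begin{example}
Let $k=100$ and $s=49$. By Theorem \ref{thm:main}, every BN with degrees at most $100$ and bias exponents at least $49$ needs a fraction $\frac{36}{136}>0.264$ of its nodes to be controlled. By Theorem \ref{thm:affine}, some of these BNs approach the fraction $\frac{48}{148}<0.325$.
\end{example}

\section{Boolean networks consisting of nested canalyzing or threshold functions}
The AND construction of \cite{sun25} holds some control nodes constant so that the other nodes form a shift register. This idea applies to every function.

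\begin{proposition}\label{prop:literal}
If fixing $r$ variables of $f$ turns it into a single literal, then $c(f)\leq\frac{r}{k+r}$. In particular, $c(f)\leq\frac{k-1}{2k-1}$ for every $f$ that depends on all of its $k$ variables.
\end{proposition}
(Proof) Take variables $y_1,\ldots,y_k,u_1,\ldots,u_r$. Coordinate $i\in[1,k]$ applies $f$ with $u_1,\ldots,u_r$ in the fixed positions, $y_i$ in the position of the literal, and $y_{i+1},\ldots,y_{i+k-1-r}$ (indices modulo $k$) in the other positions. For suitable $u_1,\ldots,u_r$, the output is $(y_1,\ldots,y_k)$ or its complement. This is a $(k+r,k)$-block, and Lemma \ref{lem:stack} applies. A nonconstant function differs on the two ends of some edge of the cube, so $r=k-1$ is always possible. \qed

\bigskip

Up to permuting the variables and negating inputs or the output, a nested canalyzing function of $k\geq2$ variables is either $x_1\land\cdots\land x_k$ or
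\[
x_1\land\cdots\land x_r\land\bigl(x_{r+1}\lor g(x_{r+2},\ldots,x_k)\bigr),\qquad1\leq r\leq k-2,
\]
with $g$ nested canalyzing. The number $r$, taken to be $k$ in the first case, is the size of the \emph{first layer} \cite{li13}. When $r$ is large, it determines $c(f)$ to first order, whatever the other layers are.

\begin{proposition}\label{prop:nc}
For any nested canalyzing function $f$ of $k$ variables with a first layer of size $r$,
\[
\frac{\lambda(r)}{k+\lambda(r)}\leq c(f)\leq\frac{r}{k+r}.
\]
\end{proposition}
(Proof) We have $s(f)\geq r$, so Theorem \ref{thm:main} gives the lower bound. If $r<k$, setting $x_2=\cdots=x_{r+1}=1$ in the form above leaves the literal $x_1$. If $r=k$, then $\frac{k-1}{2k-1}<\frac{r}{k+r}$. In both cases Proposition \ref{prop:literal} gives the upper bound. \qed

\bigskip

We can sometimes do better by letting the control nodes react to the other inputs.

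\begin{proposition}\label{prop:threshold}
Let $f$ equal $1$ exactly when at least $\theta$ of its $k$ inputs are $1$, where $\theta$ is an integer with $\frac{k+1}{2}\leq\theta\leq k$. Then $c(f)\leq\frac{\theta-1}{k+\theta-2}$.
\end{proposition}
(Proof) For $\alpha\in\{0,1\}$, take variables $y^\alpha_1,\ldots,y^\alpha_{k-1}$ and $u^\alpha_1,\ldots,u^\alpha_{\theta-1}$. For $j\in[1,k-1]$, coordinate $(\alpha,j)$ is
\[
f\bigl(y^\alpha_j,\;y^{1-\alpha}_1,\ldots,y^{1-\alpha}_{k-\theta},\;u^\alpha_1,\ldots,u^\alpha_{\theta-1}\bigr).
\]
No variable is used more than $k$ times. Since $k-\theta\leq\theta-1$, for any values of the $y$ variables we can choose $u^\alpha$ so that exactly $\theta-1$ of the last $k-1$ arguments are $1$. Coordinate $(\alpha,j)$ then equals $y^\alpha_j$. This is a $(2(k+\theta-2),2(k-1))$-block, and Lemma \ref{lem:stack} applies. \qed

\begin{remark}
For the majority function of odd arity $k$, this gives $c(f)\leq\frac13$. For $k\geq7$ this is below the limiting fraction $\frac{k-1}{2k+2}$ of \cite[Theorem 3.17]{fok25}. For $\theta=\lceil\gamma k\rceil$ with fixed $\gamma\in(\frac12,1)$, the entropy bound on binomial tails gives $s(f)\geq(1-h(\gamma))k$. Hence, as $k\to\infty$,
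\[
\frac{1-h(\gamma)}{2-h(\gamma)}-o(1)\leq c(f)\leq\frac{\gamma}{1+\gamma}+o(1).
\]
\end{remark}

\section{Boolean networks consisting of a random function}
The functions considered so far are highly structured. Finally, we show that Theorem \ref{thm:main} is also sharp for typical functions. In the proof of Proposition \ref{prop:threshold}, the control nodes cope with every value of the other inputs. We now require this only for a set of good values, and complement parts of the data so that only good values occur. Adding a mask to data in order to meet a constraint is an old idea in coding theory \cite{kuznetsov74}.

Let $k=1+d+r$ with $d,r\geq1$. Write the arguments of $f$ as $(y,{\bf w},{\bf u})$, where $y\in\{0,1\}$, ${\bf w}\in\{0,1\}^d$ and ${\bf u}\in\{0,1\}^r$. Call ${\bf w}$ \emph{good} if, for each $\epsilon\in\{0,1\}$, there is a vector ${\bf u}$ with
\begin{equation}\label{eq:good}
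f(y,{\bf w},{\bf u})=y\oplus\epsilon\qquad\mbox{for both }y=0\mbox{ and }y=1.
\end{equation}

\begin{lemma}\label{lem:mask}
Suppose that for any ${\bf z}_1,\ldots,{\bf z}_d\in\{0,1\}^d$ there is a mask $\boldsymbol{\epsilon}\in\{0,1\}^d$ such that all the vectors ${\bf z}_j\oplus\boldsymbol{\epsilon}$ are good. Then $c(f)\leq\frac{r}{k-1+r}$.
\end{lemma}
(Proof) For each $\alpha\in\{0,1\}$, take a $d\times(k-1)$ array of variables $y^\alpha_{i,j}$, and a vector ${\bf u}^\alpha_i$ of $r$ variables for each row $i$. Let ${\bf w}^\alpha_j$ be the $j$th column of the array. For $i\in[1,d]$ and $j\in[1,k-1]$, define
\[
\Phi^\alpha_{i,j}=f\bigl(y^\alpha_{i,j},\;{\bf w}^{1-\alpha}_i,\;{\bf u}^\alpha_i\bigr).
\]
Thus row $i$ of one array reads column $i$ of the other, which exists because $d\leq k-1$. Each coordinate has $k$ distinct arguments. A $y$ variable is used once as a first argument and at most $k-1$ times as part of a column. A $u$ variable is used $k-1$ times.

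We show that $\Phi$ is surjective. Let $(z^\alpha_{i,j})$ be the two target arrays, with columns ${\bf z}^\alpha_j$. For each $\alpha$, choose a mask $\boldsymbol{\epsilon}^\alpha$ for ${\bf z}^\alpha_1,\ldots,{\bf z}^\alpha_d$, and set
\[
y^\alpha_{i,j}=z^\alpha_{i,j}\oplus\epsilon^\alpha_i .
\]
Then ${\bf w}^\alpha_j={\bf z}^\alpha_j\oplus\boldsymbol{\epsilon}^\alpha$ is good for all $j\leq d$ and both values of $\alpha$. Hence we can choose ${\bf u}^\alpha_i$ so that $f(y,{\bf w}^{1-\alpha}_i,{\bf u}^\alpha_i)=y\oplus\epsilon^\alpha_i$ for both values of $y$. This removes the mask, and $\Phi^\alpha_{i,j}=z^\alpha_{i,j}$.

Therefore $\Phi$ is an $(a,b)$-block with $b=2d(k-1)$ and $a=b+2dr$, and Lemma \ref{lem:stack} applies. \qed

\begin{theorem}\label{thm:random}
Fix $s_0>1$, and let $s=s_k$ be a real number with $s_0\leq s\leq k-\sqrt k$. Choose $f:\{0,1\}^k\to\{0,1\}$ by letting each value be $1$ independently with probability $2^{-s}$. With probability tending to one as $k\to\infty$, $f$ depends on all of its variables and
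\[
(1-o(1))\,\frac{\lambda(s)}{k+\lambda(s)}\leq c(f)\leq\frac{\lceil s\rceil+1}{k+\lceil s\rceil}.
\]
In particular, $c(f)=(1+o(1))\frac{s}{k+s}$ if $s\to\infty$, and $c(f)=\Theta(1/k)$ if $s$ is fixed.
\end{theorem}
(Proof) Let $p=2^{-s}<\frac12$, and note that $p2^k\geq2^{\sqrt k}$. The probability that $f$ ignores some variable is at most
\[
k\bigl(1-2p(1-p)\bigr)^{2^{k-1}}\leq k\exp(-p2^{k-1})\to0 .
\]
By Chebyshev's inequality, the density of $f$ exceeds $(1+\frac1k)p$ with probability at most $k^2/(p2^k)\to0$. So we may assume $s(f)\geq s-\frac2k$. Since $s\geq s_0>1$, we have $\lambda(s-\frac2k)=(1-o(1))\lambda(s)$, and Theorem \ref{thm:main} gives the lower bound.

For the upper bound, let $r=\lceil s\rceil+1$ and $d=k-1-r\geq\sqrt k-3$. For given ${\bf w}$, ${\bf u}$ and $\epsilon$, Eq.~(\ref{eq:good}) holds with probability $p(1-p)$. Let $\rho=2^{-\lceil s\rceil}$. Then $\rho\leq p<\frac12$ and $\rho\leq\frac14$, so
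\[
2^rp(1-p)\geq2^r\rho(1-\rho)\geq\tfrac32 .
\]
Hence each ${\bf w}$ is good with probability at least $1-2e^{-3/2}>0.55$. These events are mutually independent, because different vectors ${\bf w}$ involve disjoint parts of the truth table.

Fix ${\bf z}_1,\ldots,{\bf z}_d$, and for each mask let $T_{\boldsymbol{\epsilon}}=\{{\bf z}_j\oplus\boldsymbol{\epsilon}\mid j\in[1,d]\}$. The sets $T_{\boldsymbol{\epsilon}}$ and $T_{\boldsymbol{\epsilon}'}$ meet only if $\boldsymbol{\epsilon}\oplus\boldsymbol{\epsilon}'$ is one of the at most $d^2$ vectors ${\bf z}_j\oplus{\bf z}_{j'}$. We can therefore greedily select at least $2^d/d^2$ masks whose sets are pairwise disjoint. Each selected set is entirely good with probability at least $0.55^d$, independently of the others. The probability that no mask works is thus at most $\exp(-1.1^d/d^2)$.

There are $2^{d^2}$ choices of ${\bf z}_1,\ldots,{\bf z}_d$, so the hypothesis of Lemma \ref{lem:mask} fails with probability at most
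\[
2^{d^2}\exp\bigl(-1.1^d/d^2\bigr)\to0 .
\]
When it holds, $c(f)\leq\frac{r}{k-1+r}=\frac{\lceil s\rceil+1}{k+\lceil s\rceil}$. The last assertion follows because $\lambda(s)/s\to1$ as $s\to\infty$ and $\lambda(s)>0$ for $s>1$. \qed

\begin{example}
Let $s=k/2$, so that $f$ has about $2^{k/2}$ true points. Then $c(f)\to\frac13$ in probability. Moreover, by Theorem \ref{thm:image}, for fixed $\varepsilon>0$ and large $k$, controlling at most $(\frac13-\varepsilon)n$ nodes of any $k$-$k$-$f$-BN with such an $f$ leaves all but an exponentially small fraction of the states without a predecessor.
\end{example}

\section{Conclusion}
We have determined, to first order for large bias exponents, how far the lower bound of \cite{sun25} for AND networks extends to other functions. The main consequences are as follows.
\begin{itemize}
\item AND is expensive because of its bias. By Theorem \ref{thm:main} and Proposition \ref{prop:literal}, $c(f)\to\frac12$ for every sequence of functions that depend on $k\to\infty$ variables and have $2^{o(k)}$ true points. No function of $k$ variables has a larger best case fraction than AND.
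\item By Theorems \ref{thm:main} and \ref{thm:affine}, for integer $s\in[1,k]$ the best general lower bound in terms of $k$ and $s$ has the form $\frac{\mu}{k+\mu}n$ with $(\sqrt s-1)^2\leq\mu\leq s-1$. For AND-XOR functions, $\mu=s-1$.
\item By Theorem \ref{thm:random}, when $s\to\infty$ and $s\leq k-\sqrt k$, the bias alone determines the best case fraction of a typical function to first order.
\end{itemize}
Two questions remain open. First, we do not know whether $(\sqrt s-1)^2$ in Theorem \ref{thm:main} can be replaced by $s-1$, or by $s-O(1)$. Second, the method gives nothing for balanced functions. It would be interesting to know whether there are balanced functions, for instance the majority functions, for which $c(f)$ stays bounded away from zero as $k\to\infty$.

\end{document}
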